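# AN ARBITRARILY SMALL PRESENT BIAS CAN SUSTAIN PONZI DEBT

Claude

*Autonomous unpublished manuscript*

Coşar and Green (2016), following Sims, derive the government's no-Ponzi condition from the transversality condition of identical households. We determine how much of this conclusion survives when the households are sophisticated and present-biased. The economy is deterministic, households cannot borrow, after-tax income is bounded and bounded away from zero, and the gross interest rate $R$ is constant. If $R>1$ and consumption is bounded, the conclusion survives. If $R\le 1$, then for every degree of bias and every smooth, strictly concave Inada utility there is a three-period tax cycle under which bond holdings stay away from zero in *every* pure Markov equilibrium. For logarithmic utility we bound the wealth that is never spent by a multiple of consumption, over all subgame-perfect equilibria with values bounded below. The multiple is asymptotically quadratic in the bias. Under a mild restriction on the discount factors, it is best possible at $R=1$.

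**Keywords:** Transversality Condition, No-Ponzi Condition, Present Bias

## 1. INTRODUCTION

We study how far the no-Ponzi condition on public debt can be derived from the behavior of those who hold the debt. Sims (1994) argued that debt cannot grow without bound, because a household holding enough of it would spend some. Coşar and Green (2016, Section 6) formalize the argument. They show that the household's transversality condition (TVC) is necessary for optimality, and use market clearing to turn it into a restriction on the government. Their framework allows payoffs to depend on the date in any way, but one objective must rank plans at all dates. We show that their conclusion does not withstand even the smallest present bias.

The necessity of the TVC for a single objective is well understood; see Weitzman (1973), Kamihigashi (2001, 2003), and, recently, Bosi et al. (2026). Unbacked assets can have value when heterogeneous agents take turns holding them [Bewley (1980), Kocherlakota (1992)], or when wealth enters utility [Kamihigashi (2008)]. Neither feature is present here. We use the preferences of Phelps and Pollak (1968) and Laibson (1997), under which saving is a game among successive selves. That game can have many equilibria, even in Markov strategies [Krusell and Smith (2003)], so a single anomalous equilibrium would say little. Our counterexample therefore covers all pure Markov equilibria at once.

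There are three results, all for a constant gross interest rate $R$ and under the assumptions of Section 2.

First, the claim that Sims actually made is robust. If consumption is bounded, so is debt. The no-Ponzi condition follows when $R>1$ (Theorem 1).

Second, this restriction on $R$ cannot be weakened. For any $R\le1$, any admissible utility, and any positive amount of bias, there are three-period tax cycles under which the household holds a positive minimum of bonds forever in every Markov equilibrium (Theorem 2). This is so even if it starts with nothing.

Third, for logarithmic utility we find the inequality that replaces the TVC. With $b_t$ denoting bonds and $c_t$ consumption, it is

$$\liminf_{t\to\infty}R^{-t}b_t\le\kappa\,\liminf_{t\to\infty}R^{-t}c_t .$$

The constant $\kappa$ depends only on the long-run discount factor $\beta$ and the present-bias factor $\gamma$, and is of order $(1-\gamma)^2$ as $\gamma\to1$ (Theorem 3). If $R=1$ and $\gamma\ge2(1-\beta)$, history-dependent equilibria show that no smaller constant will do (Theorem 4).

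The intuition for the counterexample is as follows. A borrowing constraint two dates ahead makes the saving of a present-biased self jump upward at some threshold of wealth. The preceding self strictly prefers the higher saving. If taxes leave its successor just short of the threshold, it buys a few bonds to make up the difference, however poor their return. When the situation recurs, no self ever liquidates the portfolio.

## 2. NOTATION AND DEFINITIONS

The household's budget is that of Coşar and Green (2016). At each date $t\ge0$ it receives one unit of the good and pays a tax $T_t$, leaving income $y_t=1-T_t$. Its *cash* is $w_t=y_t+b_t$, with $b_0\ge0$ given. It saves $s_t\in[0,w_t]$, consumes $c_t=w_t-s_t$, and holds $b_{t+1}=Rs_t$ at the next date. Write $q_t=R^{-t}$. We maintain two assumptions.

A.1. *The utility $u$ is twice continuously differentiable on $(0,\infty)$, with $u'>0$, $u''<0$, $u'(0+)=\infty$, and $u'(\infty)=0$. We set $u(0)=u(0+)\in[-\infty,\infty)$.*

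A.2. *$R>0$ and $0<\inf_t y_t\le\sup_t y_t<\infty$.*

Fix $\beta,\gamma\in(0,1)$. Self $t$ chooses $s_t$ and has payoff

$$u(c_t)+\gamma\sum_{j\ge1}\beta^ju(c_{t+j}).$$

A pure strategy profile assigns to each date-$t$ history $h$ a *value* $V(h)=\sum_{j\ge0}\beta^ju(c_{t+j})$. The payoff $P$ of the self who moves at $h$ is related to this value by

$$P=\gamma V+(1-\gamma)u(c_t). \tag{1}$$

An *equilibrium* is a pure strategy profile whose values are finite and uniformly bounded below, and from which no self gains by deviating at any history.[1] Let $h^0$ be the successor of $h$ after zero saving, and let $w$ be cash at $h$. Because zero saving is feasible and $c_t\le w$, (1) gives

$$V(h)\ge u(w)+\beta V(h^0). \tag{2}$$

Suppose that income has period $N$, and index the phases by $i$ modulo $N$. A *Markov equilibrium* consists of saving rules $s_i$ on $[y_i,\infty)$, with finite values $V_i$, such that $s_i(w)$ attains

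$$P_i(w)=\max_{0\le s\le w}\{u(w-s)+\gamma\beta V_{i+1}(y_{i+1}+Rs)\}. \tag{3}$$

Its values are bounded below by (2), so it is an equilibrium.

Coşar and Green state the no-Ponzi condition as $\lim q_tb_t=0$, using first-order conditions for interior bond holdings. When the borrowing constraint can bind, the appropriate form is the weaker one of Kocherlakota (1992):

$$\liminf_{t\to\infty}q_tb_t=0. \tag{4}$$

A time-consistent optimizer always satisfies (4). Otherwise, at some date $t$, it could consume the additional amount $q_t^{-1}\inf_{j>t}q_jb_j>0$ without changing any later consumption. Our examples violate even (4).

## 3. A SUFFICIENT CONDITION FOR TRANSVERSALITY

We begin with the part of Sims's argument that does not need time consistency.

**THEOREM 1.** *If consumption is bounded along an equilibrium path, then so are bond holdings. If in addition $R>1$, then $\lim q_tb_t=0$.*

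**Proof.** Let $\bar u=\sup u$. Values along the path are at most $u(\sup_tc_t)/(1-\beta)$, which is less than $\bar u/(1-\beta)$. Suppose that cash is unbounded along the path. Let $L(w)$ be the infimum of $V$ over histories with cash at least $w$. Then $L$ is nondecreasing and has a finite limit $L_\infty<\bar u/(1-\beta)$.

If $\bar u=\infty$, this contradicts (2). If $\bar u<\infty$, each self can save half of its cash, so (1) gives

$$\gamma L(w)\ge u(w/2)+\gamma\beta L(Rw/2)-(1-\gamma)\bar u .$$

Letting $w\to\infty$ yields $L_\infty\ge\bar u/(1-\beta)$, again a contradiction. ■

## 4. FAILURE OF TRANSVERSALITY IN EVERY MARKOV EQUILIBRIUM

Throughout this section $R\le1$. We proceed through four lemmata. The first two use standard arguments and are included for completeness.[2]

**LEMMA 1.** *Let $V$ be real-valued, and let $s(w)$ maximize $u(w-s)+\gamma\beta V(y'+Rs)$ over $[0,w]$, for each $w$ in an interval of positive numbers. Put $\hat V(w)=u(w-s(w))+\beta V(y'+Rs(w))$. If $w<w'$, then no maximizer at $w$ exceeds any maximizer at $w'$. Moreover, $\hat V-u$ is nondecreasing.*

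**Proof.** If the first claim failed, adding the two optimality inequalities would contradict the strict concavity of $u$.

For the second, let $c=w-s(w)$ and $\Delta=u(c+w'-w)-u(c)$. Between $w$ and $w'$ the maximal payoff rises by at least $\Delta$. By the first claim, current utility rises by at most $\Delta$. Hence (1) gives $\hat V(w')-\hat V(w)\ge\Delta$, and concavity gives $\Delta\ge u(w')-u(w)$. ■

**LEMMA 2.** *If income is periodic, a Markov equilibrium exists.*

**Proof.** Put $L=u(\min y_i)/(1-\beta)$ and $U(w)=\sum_{j\ge0}\beta^ju(w+j\max y_i)$. Let $\mathcal K$ be the set of $N$-tuples of nondecreasing, right-continuous functions $V_i$ on $[y_i,\infty)$ with $L\le V_i\le U$. This set is convex. Since $U$ grows at most linearly, Helly's selection theorem makes it compact in the norm of $L^1(e^{-w}dw)$.

For $V\in\mathcal K$, the objective in (3) is upper semicontinuous. Let $s_i(w)$ be its largest maximizer, and define $\hat V_i$ as in Lemma 1. Then $\hat V_i$ is nondecreasing. It is at least $L$ by the argument for (2), and at most $U$ because $R\le1$. If $w_n\downarrow w$, then $s_i(w_n)$ decreases to a limit no smaller than $s_i(w)$. By upper semicontinuity that limit is a maximizer at $w$, so it equals $s_i(w)$. Thus $\hat V_i$ is right-continuous, and $\hat V\in\mathcal K$.

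Now let $V^n\to V$ in $\mathcal K$. Convergence holds pointwise at interior continuity points, and $\limsup V^n_{i+1}(z_n)\le V_{i+1}(z)$ whenever $z_n\to z$. Fix $w>y_i$ at which the monotone functions $s_i$ and $P_i$ are continuous. By Lemma 1, the maximizer at $w$ is unique.

Take $\tilde w\in(y_i,w)$. A self with cash $w$ can save slightly more than $s_i(\tilde w)$, reach a continuity point of $V_{i+1}$, and consume no less than at $\tilde w$. Hence $\liminf P_i^n(w)\ge P_i(\tilde w)$, and so $\liminf P_i^n(w)\ge P_i(w)$. Every limit point of $s_i^n(w)$ is therefore a maximizer. It follows that $s_i^n(w)\to s_i(w)$ and $P_i^n(w)\to P_i(w)$, and by (1) that $\hat V_i^n(w)\to\hat V_i(w)$.

By dominated convergence, $V\mapsto\hat V$ is continuous. Schauder's theorem gives a fixed point. The bounds $L$ and $U$ imply $\beta^tV_t(w_t)\to0$ along every path, so the fixed point is the value of its own saving rules. ■

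We now construct the tax cycle. Income will be $(y_0,y,y)$ in phases $0,1,2$. Fix $y>0$. To choose $y_0$, consider an auxiliary game that ends after phase 2.

In that game, self 1 with cash $z$ saves the amount $S(z)$ that maximizes $u(z-s)+\gamma\beta u(y+Rs)$ over $[0,z]$. The resulting value is

$$W(z)=u(z-S(z))+\beta u(y+RS(z)).$$

Self 0 with cash $w$ chooses saving $k\in[0,w]$ to maximize

$$F(w,k)=u(w-k)+\gamma\beta W(y+Rk).$$

Define $\bar z>y$ by $u'(\bar z)=\gamma\beta Ru'(y)$, and put $\bar k=(\bar z-y)/R$. The function $S$ is continuous and nondecreasing, and $S(z)=0$ exactly when $z\le\bar z$.

**LEMMA 3.** *There is $w^*>\bar z$ such that $F(w^*,\cdot)$ has a maximizer $k^*\in(\bar k,w^*)$, while for $w<w^*$ every maximizer of $F(w,\cdot)$ is less than $\bar k$. Moreover, $w^*\to0$ as $y\to0$.*

**Proof.** On $[\bar z,\infty)$ we have $u'(z-S)=\gamma\beta Ru'(y+RS)$. By the implicit function theorem, $S$ is continuously differentiable there with $0<S'<1$, and

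$$W'(z)=u'(z-S(z))\,[1+(\gamma^{-1}-1)S'(z)]\le u'(\bar z)/\gamma. \tag{5}$$

Below $\bar z$ we have $W'=u'$. Thus $W$ is Lipschitz on $[y,\infty)$, and its right derivative at $\bar z$ strictly exceeds its left derivative. The first fact and $u'(0+)=\infty$ show that $k=w$ is never a maximizer. The second then shows that $k=\bar k$ is never a maximizer.

Let $w^*$ be the infimum of those $w$ for which some maximizer is at least $\bar k$. Define $\hat w$ by $u'(\hat w-\bar k)=\gamma\beta Ru'(\bar z)$. Then $F(\hat w,\cdot)$ increases on $[0,\bar k]$, so $\bar k\le w^*\le\hat w$. A limit of maximizers is a maximizer. Hence there is one at $w^*$ with $k^*\ge\bar k$, and necessarily $\bar k<k^*<w^*$.

The first-order condition and (5) give $u'(w^*-k^*)\le\beta Ru'(\bar z)<u'(\bar z)$, so $w^*>\bar z$. Finally, $\bar z$, $\bar k$, and $\hat w$ all tend to zero with $y$. ■

Return to the infinite game with incomes $(y_0,y,y)$, and take any Markov equilibrium. By Lemma 1, each $V_i-u$ is nondecreasing. Selves 0 and 1 therefore maximize the strictly concave objective that defines $S$, plus a nondecreasing function of saving. It follows that

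$$s_0(w)\ge S(w),\qquad s_1(z)\ge S(z). \tag{6}$$

Write $E=V_2-u$. Self 1 could save $S(z)$, and by (6) it consumes at most $z-S(z)$. So (1) gives

$$V_1(z)\ge W(z)+\beta E(y+RS(z)). \tag{7}$$

Call a phase-0 cash level *inherited* if it equals $y_0+Rs_2(x)$ for some $x\ge y$. The next lemma is the central step. It shows that self 2 always leaves enough to make the next self 1 save.

**LEMMA 4.** *There are $a\in(0,w^*-\bar z)$ and $\varepsilon_1>0$ with the following property. If $w^*-a<y_0<w^*$, then in every Markov equilibrium and for every inherited $w$,*

$$s_1(y+Rs_0(w))\ge\varepsilon_1 .$$

**Proof.** Suppose not. Then there is a sequence of games with $y_0\to w^*$, with Markov equilibria and inherited cash levels $w_n$, such that

$$k_n=s_0(w_n),\qquad z_n=y+Rk_n,\qquad \sigma_n=s_1(z_n)\to0.$$

We suppress the index $n$ on $y_0$ and on the equilibrium functions. By (6), $S(z_n)\to0$, so we may assume $k_n\to k\le\bar k$. Put $c=w^*-k$ and $c^*=w^*-k^*$, so that $c>c^*>0$. Put $z^*=y+Rk^*$.

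For large $n$ we have $\sigma_n<S(z^*)$. Since $E$ is nondecreasing, (7) gives

$$V_1(z^*)-V_1(z_n)\ge W(z^*)-u(z_n-\sigma_n)-\beta u(y+R\sigma_n).$$

The right side tends to $W(z^*)-W(y+Rk)$. Because $F(w^*,k^*)\ge F(w^*,k)$,

$$\liminf_n\ \gamma\beta[V_1(z^*)-V_1(z_n)]\ge u(c)-u(c^*). \tag{8}$$

We first show that $w_n\to w^*$. We know that $w_n\ge y_0\to w^*$. Suppose $w_n\ge w^*+e$ along a subsequence, with $e>0$. Self 0 weakly prefers $k_n$ to $k^*$, so by concavity the left side of (8) is at most $u(c+e)-u(c^*+e)$. This is less than $u(c)-u(c^*)$, a contradiction.

Next fix $e\in(0,Ry)$. Put $w'=w^*+e$, and let $c_n'$ be the consumption of self 0 at $w'$. That self can save $k^*$, so (8) implies

$$\liminf_n\,[P_0(w')-P_0(w_n)]\ge u(c^*+e)-u(c^*). \tag{9}$$

Whenever $c_n'>w'-w_n$, the self at $w_n$ can copy the saving of the self at $w'$. In that case

$$P_0(w')-P_0(w_n)\le u(c_n')-u(c_n'-w'+w_n).$$

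Since $w'-w_n\to e$, strict concavity and (9) force $\limsup c_n'\le c^*+e$. By (1) and (9),

$$\liminf_n\ \gamma[V_0(w')-V_0(w_n)]\ge(1-\gamma)[u(c)-u(c^*+e)].$$

Finally, consider a self 2 who leaves $w_n$. It saves $(w_n-y_0)/R\to0$, so it consumes at least $y-o(1)$. Leaving $w'$ instead would cost it at most $u(y)-u(y-e/R)+o(1)$ in current utility. Since it does not gain by doing so,

$$\beta(1-\gamma)[u(c)-u(c^*+e)]\le u(y)-u(y-e/R).$$

Letting $e\to0$ contradicts $c>c^*$. ■

**THEOREM 2.** *Let $u$ satisfy (A.1), and let $\beta,\gamma\in(0,1)$, $0<R\le1$, and $y>0$. For each $y_0\in(w^*-a,w^*)$, the game with periodic income $(y_0,y,y)$ has a Markov equilibrium. Moreover, there is $\varepsilon>0$ such that, in every Markov equilibrium and for every $b_0\ge0$,*

$$b_t\ge\varepsilon\quad\text{for all }t\ge4 .$$

*In particular, (4) fails, and $q_tb_t\to\infty$ if $R<1$.*

**Proof.** Existence is Lemma 2. Given a Markov equilibrium, let $\phi$ map bond holdings at the start of one cycle to holdings at the start of the next. By Lemma 1, $\phi$ is nondecreasing, so $\phi(0)\le\phi(\phi(0))$. We claim that $\phi(\phi(0))$ has a positive lower bound $\varepsilon_2$ over all Markov equilibria.

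Suppose that $\phi(\phi(0))\to0$ along a sequence of equilibria. Consider the second cycle of the path from $b_0=0$. Its initial cash $w_n=y_0+\phi(0)$ is inherited and tends to $y_0$. Denote the three savings in this cycle by $k_n,\sigma_n,\theta_n$, so that $\theta_n\to0$. Put $z_n=y+Rk_n$ and $x_n=y+R\sigma_n$. Pass to a subsequence on which $k_n\to k$ and $\sigma_n\to\sigma$, and put $z=y+Rk$.

We have $E(x_n)\le\beta V_0(y_0+R\theta_n)$. For large $n$, a self 2 with cash $y$ can also save $\theta_n$, so (1) gives

$$\gamma E(y)\ge u(y-\theta_n)-u(y)+\gamma\beta V_0(y_0+R\theta_n).$$

Consequently,

$$0\le\gamma[E(x_n)-E(y)]\le u(y)-u(y-\theta_n)\to0. \tag{10}$$

Self 1 weakly prefers $\sigma_n$ to $S(z_n)$. By (10) and $E\ge E(y)$, the limit $\sigma$ solves its auxiliary problem at $z$. Thus $\sigma=S(z)$ and

$$V_1(z_n)-\beta E(y)\to W(z).$$

By (7), $V_1-\beta E(y)\ge W$ everywhere. Passing to the limit in the optimality of $k_n$ now shows that $k$ maximizes $F(y_0,\cdot)$. Since $y_0<w^*$, Lemma 3 gives $k<\bar k$. Hence $\sigma=S(z)=0$, which contradicts Lemma 4 and proves the claim.

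For any $b_0$, monotonicity gives $b_{3j}\ge\varepsilon_2$ for $j\ge2$. By (6), $b_{3j+1}\ge RS(y_0)$ for $j\ge0$, and this is positive because $y_0>\bar z$. By Lemma 4, $b_{3j+2}\ge R\varepsilon_1$ for $j\ge1$. ■

## 5. THE EXACT BOUND FOR LOGARITHMIC UTILITY

We now ask how large the violation can be. In this section $u=\log$. Put $m=\beta/(1-\beta)$, and for a consumption share $\alpha\in(0,1)$ define

$$\psi(\alpha)=\log\frac{1-\beta}{\alpha}+m\log\frac{\beta}{1-\alpha},\qquad
r(\alpha)=\log\frac{\mu}{\alpha}+\gamma m\log\frac{1-\mu}{1-\alpha},$$

where $\mu=1/(1+\gamma m)$.

For a household living off its wealth, $\psi$ is the loss of value from consuming the share $\alpha$ once, and $r$ is the loss of payoff to the current self. Both are strictly convex functions of $\log\alpha$ and tend to infinity as $\alpha\to1$. Their minima are zero, attained at $\alpha_0=1-\beta$ and at $\mu>\alpha_0$ respectively. They satisfy

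$$r(\alpha)=r(\alpha_0)+\gamma\psi(\alpha)-(1-\gamma)\log(\alpha/\alpha_0). \tag{11}$$

By (11), $r-\gamma\beta\psi$ is strictly convex in $\log\alpha$ and tends to infinity as $\alpha\to1$. It is negative at $\mu$. It therefore has a unique zero $\bar\alpha\in(\mu,1)$, and is positive on $(\bar\alpha,1)$. Define

$$\Lambda=\psi(\bar\alpha),\qquad \kappa=e^{\gamma\beta\Lambda}-1=e^{r(\bar\alpha)}-1. \tag{12}$$

The next lemma converts a gain in value into a gain for the current self.

**LEMMA 5.** *Let $\alpha\in(\mu,1)$. Let $c$ and $c'$ be feasible consumption plans from the same date and cash, with finite values, and suppose that the value of $c'$ exceeds that of $c$ by at least $\psi(\alpha)$. Then some convex combination of the two gives the current self at least $r(\alpha)$ more than $c$ does.*

**Proof.** Choose $\lambda\in(0,1)$ with $\mu=\lambda\alpha+(1-\lambda)\alpha_0$. Let $\xi_j=\log(c_j/c_j')$, with $j=0$ the current date. The gain from $\lambda c+(1-\lambda)c'$ is

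$$\Gamma=\chi(\xi_0)+\gamma\sum_{j\ge1}\beta^j\chi(\xi_j),\qquad \chi(\xi)=\log[\lambda+(1-\lambda)e^{-\xi}].$$

The function $\chi$ is convex. Put $A=\log(\alpha/\alpha_0)$, $B=\log[(1-\alpha)/\beta]$, and $\nu=(1-\lambda)\alpha_0/\mu$. Direct calculation gives

$$\chi(A)=\log\frac\mu\alpha,\qquad \chi(B)=\log\frac{1-\mu}{1-\alpha},\qquad \chi'(A)=\gamma\chi'(B)=-\nu .$$

Bound the first term of $\Gamma$ by the tangent at $A$, and the others by the tangent at $B$. Since $A+mB=-\psi(\alpha)$,

$$\Gamma\ge r(\alpha)+\nu\Big[-\sum_{j\ge0}\beta^j\xi_j-\psi(\alpha)\Big]\ge r(\alpha).\qquad ■$$

**THEOREM 3.** *Let $u=\log$ and assume (A.2). Along every equilibrium path,*

$$\inf_{j>t}q_jb_j\le\kappa\,q_tc_t\quad\text{for all }t,$$

*and hence*

$$\liminf_{t\to\infty}q_tb_t\le\kappa\liminf_{t\to\infty}q_tc_t. \tag{13}$$

*For fixed $\beta$, as $\gamma\to1$,*

$$\kappa\sim\frac{\beta^2(1-\gamma)^2}{2(1-\sqrt\beta)^2}. \tag{14}$$

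**Proof.** Let $\ell(h)\ge0$ be the supremum of the values of feasible plans from $h$, minus $V(h)$. Cash grows at most geometrically and $V$ is bounded below. So $\ell$ is finite and grows at most linearly along any sequence of successive histories.

Suppose that some feasible plan would give the self at $h$ a gain of $\Gamma$ over its equilibrium payoff. That self can take the plan's first action, leading to a history $h'$. The value $V(h')$ falls short of the value of the rest of the plan by at most $\ell(h')$. Equilibrium therefore requires

$$\Gamma\le\gamma\beta\,\ell(h'). \tag{15}$$

By Lemma 5, whenever $\alpha>\mu$ and $\psi(\alpha)<\ell(h)$, some successor $h'$ satisfies

$$r(\alpha)\le\gamma\beta\,\ell(h'). \tag{16}$$

By (11), $r-\gamma\psi$ is bounded below. If $\ell(h)>\psi(\mu)+1$, apply (16) with $\psi(\alpha)=\ell(h)-1$. This shows that, for a constant $C\ge\psi(\mu)+1$, every history has a successor with $\ell(h)\le C+\beta\ell(h')$. Iterating and using the linear growth of $\ell$, we obtain $\bar\ell=\sup_h\ell(h)<\infty$.

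Suppose that $\bar\ell>\Lambda$, and take $\hat\alpha>\bar\alpha$ with $\psi(\hat\alpha)=\bar\ell$. Letting $\alpha\uparrow\hat\alpha$ in (16) gives $r(\hat\alpha)\le\gamma\beta\psi(\hat\alpha)$, contrary to the definition of $\bar\alpha$. Thus $\bar\ell\le\Lambda$.

Now put $\theta=q_t^{-1}\inf_{j>t}q_jb_j$. It is feasible to add $\theta$ to $c_t$ and leave later consumption unchanged. By (15), $\log(1+\theta/c_t)\le\gamma\beta\Lambda$, which is the first claim. Taking lower limits gives (13).

For (14), regard $\psi$ as a function of $x=\log(\alpha/\alpha_0)$. Its second derivative is $m\alpha/(1-\alpha)^2$, which is increasing and equals $1/\beta$ at $x=0$. Hence

$$\psi\ge\frac{x^2}{2\beta}\ \ (x\ge0),\qquad \psi\sim\frac{x^2}{2\beta}\ \ (x\to0). \tag{17}$$

At $\mu$ we have $x_\mu=-\log[1-\beta(1-\gamma)]$, so (11) gives $r(\alpha_0)\sim\beta(1-\gamma)^2/2$. At $\bar\alpha$, with $\bar x=\log(\bar\alpha/\alpha_0)$, (11) reads

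$$\gamma(1-\beta)\Lambda=(1-\gamma)\bar x-r(\alpha_0). \tag{18}$$

By (17) and (18), $\bar x/(1-\gamma)$ is bounded as $\gamma\to1$. Any limit point $X$ satisfies $X\ge\beta$ and $(1-\beta)X^2/(2\beta)=X-\beta/2$. Thus $X=\beta/(1-\sqrt\beta)$, and (14) follows from (12) and (17). ■

It remains to show that $\kappa$ cannot be reduced. We use a long cycle in which nearly all income arrives at the first date. Say that a date is at *stage* $k$ if $k$ further dates remain in its cycle. Put $m_k=\sum_{j=1}^k\beta^j$ and

$$v_k(\alpha)=\log\alpha+m_k\log(1-\alpha),\qquad f_k(\alpha)=\log\alpha+\gamma m_k\log(1-\alpha),$$

with $v_0=f_0=\log$ on $(0,1]$.

Each stage will have a normal share $g$ and a penalty share $p$. For a pair $\pi=(g,p)$, define

$$\rho_k(\pi)=\sup f_k-\min\{f_k(g),f_k(p)\},\qquad D_k(\pi)=v_k(g)-v_k(p).$$

The first measures the temptation to deviate, and the second the severity of the penalty. As $k\to\infty$ they converge to $\rho_\infty(\pi)=\max\{r(g),r(p)\}$ and $D_\infty(\pi)=\psi(p)-\psi(g)$.

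**LEMMA 6.** *Let $\gamma\ge2(1-\beta)$ and $0<\kappa'<\kappa$. There are $\eta>0$ and an eventually constant sequence of pairs $\pi_k=(g_k,p_k)\in(0,1)^2$, with $g_0=1/(1+\kappa')$, such that*

$$\rho_k(\pi_k)+\eta\le\gamma\beta D_{k-1}(\pi_{k-1})\quad\text{for all }k\ge1,$$

$$\rho_0(\pi_0)+\eta\le\gamma\beta D_n(\pi_n)\quad\text{for all large }n.$$

**Proof.** We first verify that $r(\alpha_0)\le r(\bar\alpha)$. Since $x_\mu\ge\beta(1-\gamma)$, (17) and the hypothesis on $\gamma$ give

$$\gamma\psi(\mu)\ge(1-\beta)(1-\gamma)x_\mu .$$

By (11), $r(\alpha_0)=(1-\gamma)x_\mu-\gamma\psi(\mu)$, which is therefore at most $\gamma m\psi(\mu)$. By (18) and $\bar x>x_\mu$, we have $(1-\beta)\Lambda>\psi(\mu)$. Hence $r(\alpha_0)\le\gamma\beta\Lambda=r(\bar\alpha)$.

For $\tau\in(0,1)$, define a pair $\pi^\tau=(g,p)$ by $g=\mu^{1-\tau}\alpha_0^\tau$, $p>\mu$, and $r(p)=\tau r(\bar\alpha)$. It depends continuously on $\tau$. Strict convexity of $r$ in $\log\alpha$ gives $r(g)\le\tau r(\alpha_0)$ and $p>\mu^{1-\tau}\bar\alpha^\tau$. By (11),

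$$\gamma D_\infty(\pi^\tau)=r(p)-r(g)+(1-\gamma)\log(p/g)>\tau[r(\bar\alpha)-r(\alpha_0)+(1-\gamma)\bar x]=\tau\gamma\Lambda .$$

Therefore

$$\rho_\infty(\pi^\tau)=\tau\gamma\beta\Lambda<\gamma\beta D_\infty(\pi^\tau). \tag{19}$$

Choose $\kappa''\in(\kappa',\kappa)$ and put $p_0=1/(1+\kappa'')$. Then $D_0(\pi_0)>0$ and $\rho_0(\pi_0)=\log(1+\kappa'')<\gamma\beta\Lambda$.

For $k\ge1$, the maximizer of $f_k$ is $\mu_k=1/(1+\gamma m_k)\in[\mu,\mu_1]$. For small $d>0$, the pair $(\mu_k,\mu_k+d)$ has $\rho_k\le Cd^2$, with $C$ independent of $k$ and $d$. Since $\gamma v_k=f_k-(1-\gamma)\log$, it also has $\gamma D_k\ge(1-\gamma)\log(1+d)$. Fix $d$ so small that

$$Cd^2<\min\{\gamma\beta D_0(\pi_0),\ \beta(1-\gamma)\log(1+d)\}.$$

Next choose $0<\tau_1<\dots<\tau_J<1$ such that

$$\tau_1\gamma\beta\Lambda<\beta(1-\gamma)\log(1+d),\qquad \tau_J\gamma\beta\Lambda>\rho_0(\pi_0),$$

and $\rho_\infty(\pi^{\tau_{i+1}})<\gamma\beta D_\infty(\pi^{\tau_i})$ for each $i<J$. The last requirement holds for a fine enough grid, because the gap in (19) has a positive minimum on $[\tau_1,\tau_J]$.

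Use $(\mu_k,\mu_k+d)$ at stages $1\le k\le K$. Use $\pi^{\tau_i}$ at stage $K+i$ for $1\le i\le J$, and $\pi^{\tau_J}$ thereafter. None of the preceding strict inequalities depends on $K$. Since $\rho_k$ and $D_k$ converge at each of the finitely many pairs $\pi^{\tau_i}$, all the required inequalities hold with a common $\eta>0$ once $K$ is large. ■

**THEOREM 4.** *Let $u=\log$, $R=1$, and $\gamma\ge2(1-\beta)$. For every $\kappa'\in(0,\kappa)$ there are periodic taxes in $(0,1)$ and an equilibrium, with $b_0=0$ and $c_t\le1$ along its path, such that*

$$\liminf_{t\to\infty}b_t\ge\kappa'\liminf_{t\to\infty}c_t>0 .$$

**Proof.** Take the pairs and the number $\eta$ from Lemma 6. All their shares lie in some interval $[\delta_0,1-\delta_0]$ with $\delta_0>0$. Choose $\delta\in(0,\delta_0]$ so small that

$$\gamma\beta\log\delta+\sum_{j\ge0}\beta^j\log\frac{j+2}{\delta_0^{\,j+1}}<0. \tag{20}$$

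Choose $\epsilon\in(0,1)$ with $\epsilon\beta/(1-\beta)^2<\eta$. Then choose $n$ large enough for Lemma 6 and for $4(1-\delta)^{n+1}\le\epsilon$. The cycle runs through stages $n,n-1,\dots,0$. Income is $Y=1/2$ at stage $n$, and $y=\epsilon\delta^{n+1}Y/n$ at the other stages.

Play begins in the normal mode. At stage $k$, the prescribed consumption is the share $g_k$ of cash in the normal mode and the share $p_k$ in the penalty mode. Transitions are as follows.

(i) Compliance leads to the normal mode.

(ii) A *moderate* deviation leads to the penalty mode. A deviation is moderate if the share consumed lies in $[\delta,1-\delta]$, or in $[\delta,1]$ at stage 0.

(iii) Any other deviation leads permanently to a Markov equilibrium, which exists by Lemma 2.

Until (iii) occurs, induction shows that cash lies in $[\delta^nY,2Y]$, and that saving carried into a new cycle is at most $2Y(1-\delta)^{n+1}+ny\le\epsilon Y$.

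Consider moderate deviations first. Compare the true law of motion with an idealized one, in which next period's cash is $(1-\alpha)w$ after a stage $k\ge1$, and $Y$ after stage 0. Each true transition exceeds the idealized one by a factor in $[1,1+\epsilon]$. So each true payoff exceeds its idealized counterpart by an amount between $0$ and $\epsilon\sum_jj\beta^j<\eta$.

Suppose the self at stage $k$ consumes the share $\alpha$, its successor consumes the share $\alpha'$, and normal play follows. The idealized payoff is

$$f_k(\alpha)+\gamma\beta v_{k-1}(\alpha')+\text{terms independent of }\alpha\text{ and }\alpha',$$

where $k-1$ is read as $n$ when $k=0$. By Lemma 6, compliance beats every moderate deviation by at least $\eta$ in these payoffs. Hence no moderate deviation is profitable in the true game.

Now consider any other deviation, at stage $k$ with cash $w$. Under compliance, consumption $j$ dates later is at least $\delta_0^{j+1}w$ for $j\le k$, and at least $\delta_0^{j+1}Y$ for $j>k$. After the deviation it is at most $w+ny\le2w$ for $j\le k$, and at most $(j+2)Y$ for $j>k$. In addition, either current consumption is below $\delta w$, or $k\ge1$ and next period's consumption is at most $\delta w+y\le2\delta w$. The gain is thus at most the left side of (20), which is negative.

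Values are finite and bounded below, so the profile is an equilibrium. Along its path, consumption lies in $[\delta^{n+1}Y,1]$. Saving falls from one date to the next within each cycle, because $(1-\delta)(s+y)\le s$ when $s\ge\delta^nY$. The smallest saving in each cycle is therefore at stage 0. There it equals $(1-g_0)/g_0=\kappa'$ times consumption. ■

## 6. DISCUSSION

That a borrowing constraint can produce jumps in the behavior of earlier selves is known; see Harris and Laibson (2001). Lemma 3 is an instance. What Lemma 4 and Theorem 2 add is that a recurring jump prevents liquidation in every Markov equilibrium. We do not solve for these equilibria, and we assume no continuity of them. The only control on the distant future is the monotonicity of $V_i-u$.

Cao and Werning (2018) give conditions under which all Markov equilibria with constant income involve dissaving at low interest rates. Theorem 2 is consistent with this, because variation in income is essential to it. To see why, let $y_t\equiv y$ and $R\le1$, and let consumption be bounded. By (2), all values are at least $u(y)/(1-\beta)$. If $b_t\ge\varepsilon$ for all large $t$, values on the path eventually exceed that level by at least $u(y+\varepsilon)-u(y)$. Averaging $u(c_t)=V_t-\beta V_{t+1}$ then puts long-run average utility above $u(y)$. This contradicts concavity, since average consumption cannot exceed $y$ in the limit.

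The penalties in Theorem 4 have the stick-and-carrot form of Abreu (1986). Bernheim et al. (2015) show, in a stationary saving game, that the worst punishment is a temporary binge followed by recovery. We borrow that idea. The new elements are a bound that is uniform over tax policies, and the identification of its best constant.

The results have limits. We do not claim that Markov equilibria attain $\kappa$, or that $\kappa$ is best possible when $\gamma<2(1-\beta)$. Nor do we treat income risk or lotteries, which can remove the jumps [Harris and Laibson (2001), Chatterjee and Eyigungor (2016)].

## 7. PONZI FINANCE IN THE FISCAL PROBLEM

We close the model by letting the government purchase the output that households do not consume.[3] A *fiscal equilibrium* consists of taxes satisfying (A.2), an equilibrium common to all households, purchases $G_t=1-c_t\ge0$, and debt $B_t=b_t$. The government's budget identity then holds:

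$$B_{t+1}/R=B_t+G_t-T_t .$$

**PROPOSITION 1.** *Let $u$ satisfy (A.1), and let $\beta,\gamma\in(0,1)$.*

(i) *If $R>1$, every fiscal equilibrium satisfies $\lim q_tB_t=0$.*

(ii) *If $R\le1$ and $B_0=0$, there is a three-period cycle of taxes in $(0,1)$ for which Markov equilibria exist, and each of them yields a fiscal equilibrium with bounded debt and $\liminf q_tB_t>0$.*

**Proof.** Part (i) is Theorem 1. For (ii), use Lemma 3 to choose $y$ with $w^*+2y<1$, and take $y_0$ as in Theorem 2. Starting from $b_0=0$, the sequence $b_{3j}$ is nondecreasing because $\phi$ is. Since $R\le1$, total consumption in cycle $j$ is at most

$$y_0+2y+b_{3j}-b_{3j+3}<1.$$

Hence $G_t>0$. Debt is bounded by Theorem 1, and is eventually bounded away from zero by Theorem 2. ■

In case (ii), the government starts without debt, and yet

$$\sum_{j=0}^{t}q_j(G_j-T_j)=q_{t+1}B_{t+1}\ge\varepsilon R^{-(t+1)}\qquad(t\ge3).$$

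Its purchases permanently exceed its taxes in present value. When $R<1$, it also runs a long-run average primary deficit of at least $(1/R-1)\varepsilon$. By (4), no fiscal policy could keep this present value bounded away from zero if the households were time consistent.

## NOTES

1. The lower bound is automatic when $u(0)$ is finite. It excludes chains of ever more severe threats, which are known to support a very large set of paths when utility is unbounded below [Laibson (1994)].

2. Fixed-point arguments based on monotone saving go back at least to Leininger (1986). For general existence results under behavioral discounting, see Balbus et al. (2022). We claim no novelty for Lemmata 1 and 2.

3. Coşar and Green impose clearing only in the bond market. In our examples purchases vary over time and depend on the equilibrium that households play.
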